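# On the existence of priors with Bernstein–von Mises limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider i.i.d. data from a dominated model with linear tangent spaces, and a differentiable parameter with values in a separable Hilbert space and a square-integrable efficient influence function. We prove that there are priors whose marginal posteriors satisfy the Bernstein–von Mises theorem, in the weak topology, at every point of the model, if and only if there is an estimator that is efficient at every point. These priors may depend on the sample size, but not on the data. For a finite-dimensional parameter, one fixed prior suffices and convergence is almost sure, provided that the model has smooth least favourable directions with sub-exponential scores and that the estimator has a locally uniform remainder of order $(\log n)^{-6}$. Wherever the efficient covariance is non-zero, credible balls of fixed level then have exact asymptotic coverage, without enlargement. As an application, one prior gives the Bernstein–von Mises limit for $\int p^2$ at all positive densities on $[0,1]$ of Hölder smoothness above $1/4$. The proofs combine remote contiguity with a variational principle and do not produce the prior explicitly.

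## 1 Introduction

Kleijn (2021) studies which priors give Bayesian limits that remain valid for a frequentist. For uncertainty quantification he shows that, under conditions of prior mass and remote contiguity, credible sets whose levels tend to one fast enough can be enlarged to sets whose coverage tends to one. The Bernstein–von Mises theorem gives more where it holds: a 95% credible set is, as it stands, an asymptotically efficient 95% confidence set. In this paper we ask in which models *some* prior has a Bernstein–von Mises limit at *every* point.

For dominated i.i.d. models and differentiable Hilbert-valued parameters, the only obstruction is the frequentist one. Priors $\Pi_n$ with this property exist exactly when an efficient estimator exists (theorem 3.2). No condition on entropy, compactness, Kullback–Leibler divergences or rates for nuisance parameters is involved. For finite-dimensional parameters, local regularity of the model and a logarithmic rate for the estimator's remainder allow the prior to be chosen independently of $n$ (theorem 4.2).

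The central tool is theorem 2.1. It produces one prior that reproduces, up to a constant factor, the accuracy that any other prior achieves under its own predictive distribution. We can therefore design a separate prior for each point of the model, with full knowledge of that point. Remote contiguity then carries all of the resulting Bayesian limits over to frequentist limits for a single posterior.

The rest of this section reviews earlier work. Section 2 contains the variational theorem, section 3 the equivalence and section 4 the theorem for a fixed prior. Section 5 concludes. Appendix A collects conventions, appendix B examples and appendix C proofs.

### 1.1 Semiparametric Bernstein–von Mises limits

Cox (1993) and Freedman (1999) showed that the Bernstein–von Mises theorem can fail in infinite dimensions. Positive results concern parameters that are estimable at rate $\sqrt n$: see Castillo (2012), Bickel and Kleijn (2012), Rivoirard and Rousseau (2012), Castillo and Rousseau (2015) and, for Hilbert-valued parameters, Castillo and Nickl (2013).

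These theorems start from a given prior. They typically require posterior contraction for the nuisance parameter, and near-invariance of the prior under a shift in the least favourable direction. Without such invariance the posterior can be biased even though efficient estimation is easy. Robins and Ritov (1997) and Ritov, Bickel, Gamst and Kleijn (2014) discuss simple models in which natural priors fail while frequentist estimators succeed.

Several remedies are known. Ray and van der Vaart (2020) add an estimated least favourable direction to the prior in a missing-data model. Breunig, Liu and Yu (2025) and Yiu, Fong, Holmes and Rousseau (2025) correct the posterior after it has been computed.

The closest general existence results have weaker conclusions. Following Wald (1950), Ritov et al. (2014) obtain $n$-dependent priors whose Bayes *estimators* attain minimax *rates*. Müller and Norets (2016), for finite parameter spaces, and Duanmu, Roy and Smith (2023), for compact ones, find priors under which suitable credible sets of one prescribed level are confidence sets. These results do not determine the centre and shape of the posterior.

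On the frequentist side, efficient estimators need not exist (Ritov and Bickel, 1990), and Klaassen (1987) characterised their existence in a large class of models. This leaves our central question: when efficient estimation is possible, can the inference always be made with an uncorrected posterior?

## 2 A prior that inherits Bayesian limits

Let $\Theta$ be a measurable space and $I$ a countable set. For each $i\in I$, let $p_{\theta,i}(x)$ be jointly measurable probability densities with respect to a $\sigma$-finite measure $\mu_i$ on $\mathscr X_i$. Let $f_i$ be a bounded measurable map from $\Theta\times\mathscr X_i$ to a separable Hilbert space, let $\delta_i:\mathscr X_i\to[0,\infty)$ be measurable and let $w_i\ge0$. For a prior $\kappa$ with predictive distributions $P_i^\kappa$, define
$$
\rho_i^\kappa(x)=\Bigl(\Bigl\|\int f_i(\theta,x)\,d\kappa(\theta|x)\Bigr\|-\delta_i(x)\Bigr)_+,
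\qquad
F(\kappa)=\sum_{i\in I}w_i\,P_i^\kappa(\rho_i^\kappa)^2 .
$$
In our applications the norm is a distance between the posterior and a target distribution computed from the data, and $\delta_i$ is a tolerance. The quantity $F(\kappa)$ is purely Bayesian: it judges the posterior of $\kappa$ on data generated from $\kappa$.

**Theorem 2.1.** *For every $\epsilon>0$ there is a prior $\Pi$ such that, for every prior $\kappa$ with $F(\kappa)<\infty$, we have $P_i^\kappa\ll P_i^\Pi$ for all $i$, and*
$$
\sum_{i\in I}w_i\,P_i^\kappa(\rho_i^\Pi)^2\le 4F(\kappa)+\epsilon. \tag{1}
$$

The prior $\Pi$ is a normalised near-minimiser of $F$ over a cone of finite measures. The argument is related to Wald's use of least favourable priors and to the first-order condition for reverse information projections (Li, 1999).

Inequality (1) concerns predictive distributions. To reach the true distribution we use Kleijn's remote contiguity: $(Q_n)$ is $a_n$-remotely contiguous with respect to $(P_n)$ if $P_ng_n=o(a_n)$ implies $Q_ng_n\to0$ for all measurable $0\le g_n\le1$. We need his likelihood-ratio criterion, in the following explicit form. If $m$ is the $P$-density of the $P$-dominated part of $P^\kappa$, then for $0\le g\le c$ and $t>0$,
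$$
Pg\le c\,P(m\le t)+t^{-1}P^\kappa g. \tag{2}
$$
In Kleijn's theorems, $\kappa$ is the prior in use, conditioned on a subset of the model. Theorem 2.1 leaves us free to choose $\kappa$.

## 3 Efficient estimators and posterior limits

From here on, $X^n=(X_1,\dots,X_n)$ is an i.i.d. sample from a model $\mathscr P$ dominated by a $\sigma$-finite measure $\mu$. The parameter is a measurable map $\psi$ from $\mathscr P$ to a separable Hilbert space $E$.

We make the usual differentiability assumption (van der Vaart, 1998, chapter 25). At every $P\in\mathscr P$ there are a linear space $\dot{\mathscr P}_P$ of centred functions in $L^2(P)$ and a map $\varphi_P:\mathscr X\to E$ with $P\|\varphi_P\|^2<\infty$, such that:

- for every $g\in\dot{\mathscr P}_P$ there is a path $(P_t)$ in $\mathscr P$ along which, as $t\downarrow0$,
$$
t^{-1}(\sqrt{p_t}-\sqrt p)\to\tfrac12g\sqrt p\ \text{ in }L^2(\mu),\qquad t^{-1}(\psi(P_t)-\psi(P))\to P(g\varphi_P);
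$$
- for every $b\in E$, the function $\langle b,\varphi_P\rangle$ lies in the closure of $\dot{\mathscr P}_P$.

Thus $\varphi_P$ is the efficient influence function. Write $\Sigma_P$ for its covariance operator, $N_P=N(0,\Sigma_P)$, and $\mathbb G_n^Pg=n^{-1/2}\sum_{i\le n}(g(X_i)-Pg)$.

**Definition 3.1.** Estimators $T_n$ are *efficient at $P$* if
$$
R_n(P):=\sqrt n\,(T_n-\psi(P))-\mathbb G_n^P\varphi_P\to0
$$
in $P^n$-probability. Priors $\Pi_n$ have a *Bernstein–von Mises limit at $P$* if $P^n\ll P_n^{\Pi_n}$ for all $n$, and the posterior law of
$$
\sqrt n\,(\psi-\psi(P))-\mathbb G_n^P\varphi_P
$$
converges weakly to $N_P$ in $P^n$-probability.

**Theorem 3.2.** *Under the assumptions of this section, the following are equivalent.*

*(i) There are estimators $T_n$ that are efficient at every $P\in\mathscr P$.*

*(ii) There are priors $\Pi_n$ on $\mathscr P$ that have a Bernstein–von Mises limit at every $P\in\mathscr P$.*

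No uniformity in $P$ is assumed, and $P\mapsto\varphi_P$ need not be continuous. The least favourable directions need only lie in the closure of the tangent space.

To state the consequence for credible sets, let $\hat\psi_n$ be the first element of a fixed dense sequence in $E$ at which
$$
y\mapsto\int e^{-n\|\psi(P')-y\|^2/2}\,d\Pi_n(P'|X^n) \tag{3}
$$
is within $1/n$ of its supremum. For $0<\alpha<1$, let $r_n$ be the radius of the smallest closed ball about $\hat\psi_n$ with posterior mass at least $1-\alpha$.

**Corollary 3.3.** *Suppose that $(\Pi_n)$ has a Bernstein–von Mises limit at $P$ and that $\Sigma_P\ne0$. Then $\hat\psi_n$ is efficient at $P$, $\sqrt n\,r_n$ converges in probability to the $(1-\alpha)$-quantile of the norm under $N_P$, and*
$$
P^n\bigl(\|\psi(P)-\hat\psi_n\|\le r_n\bigr)\to1-\alpha .
$$

## 4 A single prior for all sample sizes

Dependence on $n$ cannot be removed from theorem 3.2 without further conditions (example B.2). We now take $E=\mathbb R^d$ and require that one can keep moving in least favourable directions without leaving the model. For distributions $P_u$, write $\varphi_u,\Sigma_u,N_u,\mathbb G_n^u$ for the objects defined above, and let
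$$
\|g\|_u=\inf\{c>0:P_ue^{|g|/c}\le2\}.
$$

**Definition 4.1.** A *least favourable chart at $P$* consists of an open ball $U$ about $0$ in a Banach space $\mathbb B$, mutually absolutely continuous distributions $P_u\in\mathscr P$ ($u\in U$) with $P_0=P$, and a bounded Lipschitz map $v$ from $U$ to the linear maps $\mathbb R^d\to\mathbb B$. It is required that, for some constant $C$, all $u,u'\in U$ and all $|h|\le1$,
$$
\|\varphi_u\|_u\le C,\qquad \|\varphi_{u'}-\varphi_u\|_u\le C\|u'-u\|, \tag{4}
$$
$$
\Bigl\|\log\frac{p_{u'}}{p_u}-h\cdot\varphi_u\Bigr\|_u\le C\bigl(\|u'-u-v(u)h\|+|h|^2\bigr). \tag{5}
$$

Condition (5) says that the direction $v(u)h$ has score $h\cdot\varphi_u$. A chart need not cover a neighbourhood of $P$, and both $\mathbb B$ and the constants may depend on $P$. We call a sequence *negligible* if it is $O(n^{-a})$ for every $a>0$.

**Theorem 4.2.** *In the setting of section 3 with $E=\mathbb R^d$, let estimators $T_n$ be given. Suppose that at every $P\in\mathscr P$ there is a least favourable chart on which*
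$$
\sup_{u\in U}P_u^n\bigl(1\wedge|R_n(P_u)|\bigr)=O\bigl((\log n)^{-6}\bigr). \tag{6}
$$
*Then there is a prior $\Pi$, independent of $n$, that has a Bernstein–von Mises limit at every $P\in\mathscr P$, with $P^\infty$-almost-sure convergence.*

*Suppose also that $C_n(X^n)\subset\mathscr P$ are confidence sets with measurable graphs, and that $\sup_{u\in U}P_u^n(P_u\notin C_n)$ is negligible on each of these charts. Then $\Pi$ can be chosen so that, in addition, $\Pi(C_n|X^n)\to1$ almost surely under every $P\in\mathscr P$.*

The second assertion allows one prior to be efficient for $\psi$ and to contract at a good rate for the whole distribution (example B.1).

The local priors in the proof are laws of the endpoints of random walks. Step $l$ has size $2^{-l}$ and is taken in the directions that are least favourable at the current position. Such a prior is smooth in the relevant directions at all small scales, even when no $d$-dimensional submodel is least favourable at all of its points. Following the least favourable direction as it changes is also the idea behind the universal submodels of van der Laan and Gruber (2016).

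## 5 Conclusions

*Efficiency is the only obstruction.* In the setting of section 3, posterior bias can be removed by the choice of $n$-dependent priors whenever an efficient estimator exists. Every construction of an everywhere efficient estimator in that setting thus implies a Bernstein–von Mises theorem.

*Credible sets need no enlargement.* For these priors, credible balls of all fixed levels have exact pointwise asymptotic coverage wherever $\Sigma_P\neq0$.

*Remote contiguity can be used to find priors.* By theorem 2.1, it is enough to verify it for auxiliary priors that depend on the true distribution.

*Limitations.* The priors depend on $\psi$ and on the estimator, and we give no algorithm for them. Convergence is weak, not in total variation. We do not know whether the rate in (6) can be replaced by $o(1)$, or whether theorem 4.2 extends to infinite-dimensional parameters.

## A Definitions and conventions

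The $\sigma$-algebra on $\mathscr X$ is countably generated, and $\mathscr P$ carries the Borel $\sigma$-algebra of the Hellinger metric. Jointly measurable densities then exist. Priors are probability measures, $P_n^\kappa=\int P^n\,d\kappa(P)$, and posteriors are given by Bayes's formula. We write $Qg=\int g\,dQ$, also for vector-valued $g$.

Fix a 1-Lipschitz map $\mathsf e$ from $E$ into the unit ball of a separable Hilbert space, such that
$$
D(Q,Q')=\|Q\mathsf e-Q'\mathsf e\|
$$
metrises weak convergence of laws on $E$. In general one can take $\mathsf e=(2^{-i/2}h_i)_{i\ge1}\in\ell^2$, where $(h_i)$ is a convergence-determining sequence of 1-Lipschitz functions bounded by one. For $E=\mathbb R^d$ we always take $\mathsf e(y)$ to be the function $t\mapsto e^{it\cdot y}$ in $L^2(N(0,I_d))$. If $Y\sim Q$ and $Y'\sim Q'$ are defined on one probability space, then $D(Q,Q')\le\mathbb E(2\wedge\|Y-Y'\|)$.

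We use three published results.

1. *Ekeland's principle* (Ekeland, 1974). Let $F$ be a lower semicontinuous map from a complete metric space to $[0,\infty]$, not identically infinite. For every $\epsilon>0$ there is a point $\pi$ with $F(\pi)<\infty$ and $F(\pi')\ge F(\pi)-\epsilon\,d(\pi,\pi')$ for all $\pi'$.
2. *Local asymptotic normality* (van der Vaart and Wellner, 1996, lemma 3.10.11). If $\sqrt n(\sqrt{p_n}-\sqrt p)\to\frac12g\sqrt p$ in $L^2(\mu)$, then $\sum_{i\le n}\log(p_n/p)(X_i)=\mathbb G_n^Pg-\frac12Pg^2+o_{P^n}(1)$.
3. *Bernstein's inequality* (Vershynin, 2018, theorem 2.8.1). If $g$ is real-valued and $\|g\|_u\le\sigma$, then, for a universal $c>0$,
$$
P_u^n\Bigl(\Bigl|\sum_{i\le n}(g(X_i)-P_ug)\Bigr|>t\Bigr)\le2\exp\Bigl(-c\min\Bigl\{\frac{t^2}{n\sigma^2},\frac t\sigma\Bigr\}\Bigr).
$$

In arguments about a chart, the constants $c,C>0$ may depend on the chart and change from line to line. Objects whose definitions require large $n$ are defined arbitrarily for the remaining $n$.

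## B Applications and examples

**Example B.1** *(The quadratic functional).* Let $\mathscr P$ consist of all strictly positive densities on $[0,1]$ that are Hölder continuous of some order $s>1/4$. Let $\psi(P)=\int p^2$, so that $\varphi_P=2(p-\int p^2)$.

Given $p_0\in C^s$ with $1/4<s\le1$, take $\mathbb B=\{u\in C^s:\int u=0\}$ and $p_u=p_0+u$, on a ball $U$ so small that $p_u\ge\frac12\min p_0$. Set $v(u)h=h\varphi_up_u$. Since $C^s$ is a Banach algebra, $v$ is bounded and Lipschitz. Condition (4) holds even in the supremum norm. So does (5), by the bound $|\log(1+y)-y|\le Cy^2$ applied to $y=(u'-u)/p_u$.

Divide $[0,1]$ into $k=\lceil n/(\log n)^{12}\rceil$ equal bins, and use the standard estimator
$$
T_n=\frac{k}{n(n-1)}\,\#\{(i,j):i\ne j,\ X_i\text{ and }X_j\text{ lie in the same bin}\}.
$$
Let $\bar p$ be the binwise average of $p$. In the Hoeffding decomposition of $T_n$, the mean is $\int p^2-\int(p-\bar p)^2$, the linear term is $2n^{-1/2}\mathbb G_n^P\bar p$, and the degenerate term has variance $O(k/n^2)$. Hence, uniformly on $U$,
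$$
P_u^nR_n(P_u)^2\le C\bigl(nk^{-4s}+k^{-2s}+k/n\bigr)=O\bigl((\log n)^{-12}\bigr).
$$
This gives (6). So *one prior on $\mathscr P$ has an almost-sure Bernstein–von Mises limit for $\int p^2$ at every $P\in\mathscr P$*, and it requires no knowledge of $s$.

For comparison, the density-estimation results of Castillo and Rousseau (2015) for this functional require $s>1/2$. In white noise they reach $s>1/4$, with a posterior that must be recentred. Below $1/4$, the rate $\sqrt n$ cannot be attained uniformly over Hölder balls (Bickel and Ritov, 1988).

Now restrict the model to one value of $s\in(1/4,1]$. Let $C_n$ be the supremum-norm ball of radius $\epsilon_n=n^{-s/(2s+1)}\log n$ about the histogram with $\lceil n^{1/(2s+1)}\rceil$ bins. On each chart the bias is $o(\epsilon_n)$, and binomial tail bounds show that the non-coverage probability is at most $Cne^{-c(\log n)^2}$. The prior can therefore be chosen so that the posterior also contracts at rate $\epsilon_n$ in the supremum norm.

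**Example B.2** *(A fixed prior need not exist).* Let $\mathscr P=\{N(\theta,1):\theta\in\mathbb Q\}$ and $\psi=\theta$. Rational-valued paths $\theta_t=\theta+at+o(t)$, $a\in\mathbb R$, give the usual linear tangent space. The sample mean is efficient everywhere, so theorem 3.2 applies. However, any fixed prior has an atom at some $\theta$. By Doob's consistency theorem for the discrete topology, $\Pi(\{\theta\}|X^n)\to1$ almost surely under $\theta$. There is no Bernstein–von Mises limit at that point.

## C Proofs

### C.1 Proof of theorem 2.1

Assume that $F(\kappa)<\infty$ for some prior $\kappa$, since otherwise there is nothing to prove. Replacing $\delta_i$ by $\delta_i\wedge\sup\|f_i\|$ changes nothing, so assume that $\delta_i$ is bounded. For a finite measure $\pi$ on $\Theta$, set
$$
p_i^\pi=\int p_{\theta,i}\,d\pi,\qquad
V_i^\pi=\Bigl(\Bigl\|\int f_i\,p_{\theta,i}\,d\pi\Bigr\|-\delta_ip_i^\pi\Bigr)_+ .
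$$
Then $\rho_i^\pi=V_i^\pi/p_i^\pi$, with $0/0=0$. Writing $\Phi(V,p)=V^2/p$, we extend $F$ to finite measures by
$$
F(\pi)=\sum_iw_i\int\Phi(V_i^\pi,p_i^\pi)\,d\mu_i .
$$

The function $\Phi$ is convex, homogeneous of degree one and increasing in $V\geq 0$. The map $\pi\mapsto V_i^\pi$ is subadditive and homogeneous. Hence $F$ is subadditive and homogeneous. The maps $\pi\mapsto p_i^\pi$ and $\pi\mapsto V_i^\pi$ are continuous from the total variation norm to $L^1(\mu_i)$, and $\Phi$ is Lipschitz on every cone $\{0\le V\le Cp\}$. So each term of $F$ is continuous, and $F$ is lower semicontinuous.

By the Halmos–Savage lemma, a dominated family of probability measures has a countable subfamily with the same null sets. Apply this to $\{P_i^\kappa:F(\kappa)<\infty\}$ for each $i$, and list all the resulting priors as $\kappa_1,\kappa_2,\dots$. The measure
$$
\pi_0=\sum_j2^{-j}\kappa_j/(1+F(\kappa_j))
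$$
satisfies $F(\pi_0)\le1$, and $P_i^\kappa\ll P_i^{\pi_0}$ whenever $F(\kappa)<\infty$.

Ekeland's principle on the closed set $\{\pi:\pi\ge\pi_0\}$ gives a measure $\pi$ with $F(\pi)<\infty$ and $F(\pi+t\kappa)\ge F(\pi)-\epsilon t/2$, for all priors $\kappa$ and all $t>0$. If $F(\kappa)<\infty$, it follows that
$$
-\frac\epsilon2\le\sum_iw_i\int\frac{\Phi(V_i^\pi+tV_i^\kappa,\,p_i^\pi+tp_i^\kappa)-\Phi(V_i^\pi,p_i^\pi)}{t}\,d\mu_i .
$$
The integrand vanishes almost everywhere on $\{p_i^\pi=0\}$ and is at most $\Phi(V_i^\kappa,p_i^\kappa)$. By convexity it decreases, as $t\downarrow0$, to
$$
\bigl(2\rho_i^\pi\rho_i^\kappa-(\rho_i^\pi)^2\bigr)p_i^\kappa\le\bigl(2(\rho_i^\kappa)^2-\tfrac12(\rho_i^\pi)^2\bigr)p_i^\kappa .
$$
Monotone convergence gives (1) for $\Pi=\pi/\pi(\Theta)$, because $\rho_i^\Pi=\rho_i^\pi$. $\square$

### C.2 The target distribution

We estimate $N_P$ by subsampling (Politis and Romano, 1994). Let $J=\lfloor\sqrt n\rfloor$ and $n'=\lfloor\sqrt n/2\rfloor$. Evaluate $T_{n'}$ on $2J$ disjoint blocks of the sample, with results $T^{(1)},\dots,T^{(2J)}$. Let $Q_n$ be the empirical law of
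$$
Y_j=\sqrt{n'/2}\,\bigl(T^{(2j)}-T^{(2j-1)}\bigr),\qquad j\le J.
$$

**Lemma C.1.** *(a) If $T_n$ is efficient at $P$, then $D(Q_n,N_P)\to0$ in $P^n$-probability.*

*(b) Let $E=\mathbb R^d$. There are estimators $T_n^*$, defined from $(T_n)$ alone, whose remainders $R_n^*$ have the following property. On every chart satisfying (6) there is a constant $C$ such that*
$$
\sup_{u\in U}P_u^n\bigl(|R_n^*(P_u)|+D(Q_n,N_u)>C/\log n\bigr)
$$
*is negligible.*

*Proof.* The $Y_j$ are i.i.d., with law $Q_n'$, say. A variance calculation gives $P^nD(Q_n,Q_n')\le J^{-1/2}$. The bounded-differences inequality then gives
$$
P^n\bigl(D(Q_n,Q_n')>J^{-1/2}+t\bigr)\le e^{-Jt^2/2}.
$$
By efficiency and the central limit theorem in $E$, $Q_n'\to N_P$ weakly. This proves (a).

On a chart, the third moments of $\varphi_u$ are uniformly bounded. The characteristic function of the linear part of $Y_j$ therefore differs from that of $N_u$ by at most $C|t|^3/\sqrt{n'}$. With (6), this gives $D(Q_n',N_u)=O((\log n)^{-6})$ uniformly in $u$. Taking $t=1/\log n$ above proves the claim about $Q_n$ in (b).

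We construct $T_n^*$ coordinatewise, by a variant of the median-of-means method, so assume that $d=1$. Split the sample into $K=\lceil(\log n)^8\rceil$ blocks whose sizes $n_i$ differ by at most one. On block $i$, write the estimate as
$$
S_i=\psi(P_u)+A_i+B_i,
$$
where $A_i$ is the block mean of $\varphi_u$ and $\sqrt{n_i}B_i$ is the remainder. Let $S$ be a median of the $S_i$, and let $\gamma=\sqrt{K/n}\,\log n$. Project $S_i$ onto $[S-\gamma,S+\gamma]$ to obtain $S_i'$, and put $T_n^*=\sum_i(n_i/n)S_i'$.

By Bernstein's inequality, all $|A_i|\le\gamma/4$, except with probability at most $2Ke^{-c(\log n)^2}$. For large $n$, each event $\{|B_i|>\gamma/4\}$ has probability at most $1/4$. By Hoeffding's inequality, fewer than half of these events occur, except with probability at most $e^{-K/8}$.

Outside these exceptional events, $|S-\psi(P_u)|\le\gamma/2$. Every $\psi(P_u)+A_i$ then lies in $[S-\gamma,S+\gamma]$, so $|S_i'-\psi(P_u)-A_i|\le|B_i|\wedge2\gamma$. Consequently,
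$$
|R_n^*(P_u)|\le\frac{4\gamma\sqrt n}{K}\sum_iZ_i,\qquad Z_i=1\wedge\frac{|B_i|}{2\gamma}\le1\wedge\sqrt{n_i}\,|B_i| .
$$
The $Z_i$ are independent and lie in $[0,1]$. By (6), their sum has mean at most $C(\log n)^2$. Chernoff's bound gives $\sum_iZ_i\le C'(\log n)^2$, except with probability at most $e^{-(\log n)^2}$. In that case $|R_n^*(P_u)|\le4C'(\log n)^3K^{-1/2}\le4C'/\log n$. $\square$

### C.3 Proofs of theorem 3.2 and corollary 3.3

*Proof that (i) implies (ii).*

**Step 1: the priors.** For a law $Q$ on $E$ and an integer $K\ge1$, define the weakly continuous functionals
$$
\tau_K(Q)=-\frac2{K^2}\log\int e^{-K^2\|y\|^2/2}\,dQ(y),\qquad\delta_K(Q)=3\sqrt{\tau_K(Q)}+K^{-1/2}.
$$
For fixed $n$, apply theorem 2.1 with indices $K\ge1$, taking every experiment to be the observation of $X^n$. Use $\epsilon=1/n$, weights $w_K=e^{-K^2}$, tolerances $\delta_K(Q_n)$ and, for all $K$, the map
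$$
f(P',X^n)=\mathsf e\bigl(\sqrt n(\psi(P')-T_n)\bigr)-Q_n\mathsf e .
$$
Call the resulting prior $\Pi_n$. Since $\rho_K^\kappa\le2$, $F$ is finite for all priors, including point masses. Hence $P^n\ll P_n^{\Pi_n}$ for all $P$.

Fix $P$. Let $\lambda_i$ be the positive eigenvalues of $\Sigma_P$, with orthonormal eigenvectors $b_i$. Since $\sum_i\lambda_i<\infty$,
$$
\tau_K:=\tau_K(N_P)=K^{-2}\sum_i\log(1+K^2\lambda_i)\downarrow0,\qquad\delta_K:=\delta_K(N_P)\downarrow0 .
$$
The $D$-distance from the posterior law of $\sqrt n(\psi-T_n)$ to $Q_n$ is at most $\rho_K^{\Pi_n}+\delta_K(Q_n)$. By lemma C.1(a) and efficiency, it is therefore enough to prove that
$$
P^n(\rho_K^{\Pi_n})^2\to0\quad\text{for every fixed }K. \tag{7}
$$

**Step 2: a Gaussian calculation.** Let $G=(G_i)$ be independent standard normal variables under $\mathbb P$. For $z\in\ell^2$, put
$$
L_z=\exp\Bigl(\sum_iz_iG_i-\tfrac12\|z\|^2\Bigr),\qquad Y_z=\sum_i\sqrt{\lambda_i}\,(z_i-G_i)\,b_i .
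$$
Fix an integer $M$ with $\tau_M\le1$. For a law $\nu$ on $\ell^2$, define
$$
m_\nu=\int L_z\,d\nu,\qquad V_\nu=\Bigl(\Bigl\|\int\bigl(\mathsf e(Y_z)-N_P\mathsf e\bigr)L_z\,d\nu\Bigr\|-\delta_Mm_\nu\Bigr)_+ .
$$
Take $\nu=\bigotimes_iN(0,M^2\lambda_i)$. Then
$$
m_\nu=\prod_i(1+M^2\lambda_i)^{-1/2}\exp\Bigl(\frac{M^2\lambda_iG_i^2}{2(1+M^2\lambda_i)}\Bigr)\ge c_M:=e^{-M^2\tau_M/2}.
$$

Under the joint law $L_z\,d\nu\,d\mathbb P$, we have $z\sim\nu$ and, given $z$, independent $G_i\sim N(z_i,1)$. Let $\Sigma'$ have eigenvectors $b_i$ and eigenvalues $\lambda_i/(1+M^2\lambda_i)$. Then $\|\Sigma'\|\le M^{-2}$. Also $\operatorname{tr}\Sigma'\le\tau_M$, because $x/(1+x)\le\log(1+x)$.

By conjugacy, the law of $Y_z$ given $G$ is $N(\beta,\Sigma_P-\Sigma')$, where
$$
\beta=-\sum_i\frac{\sqrt{\lambda_i}\,G_i}{1+M^2\lambda_i}\,b_i .
$$
The $D$-distance from this law to $N_P$ is at most $\|\beta\|+\sqrt{\tau_M}$. Under the marginal law $m_\nu\,d\mathbb P$, we have $\beta\sim N(0,\Sigma')$. Gaussian concentration bounds the probability of $\{\|\beta\|>\sqrt{\tau_M}+t\}$ by $e^{-M^2t^2/2}$. Taking $t=\sqrt{\tau_M}+M^{-1/2}$ and using $D\le2$, we obtain
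$$
\mathbb PV_\nu\le2c_Me^{-M/2}.
$$

The maps $z\mapsto L_z$ and $z\mapsto\mathsf e(Y_z)L_z$ are bounded and continuous into $L^1(\mathbb P)$. Approximate the identity on $\ell^2$ pointwise by measurable maps that take finitely many values, each with finitely many non-zero coordinates. By dominated convergence, one of the image laws $\nu'$ of $\nu$ satisfies
$$
\mathbb PV_{\nu'}\le3c_Me^{-M/2},\qquad\mathbb P(m_{\nu'}\le c_M/2)\le1/M. \tag{8}
$$

**Step 3: local priors.** The functions $g_i=\langle b_i,\varphi_P\rangle/\sqrt{\lambda_i}$ are orthonormal and lie in the closure of $\dot{\mathscr P}_P$. They satisfy $P(g_i\varphi_P)=\sqrt{\lambda_i}\,b_i$. For each $z$ in the support of $\nu'$, approximate $\sum_iz_ig_i$ by elements of $\dot{\mathscr P}_P$. A diagonal choice among the corresponding paths gives $P_{n,z}\in\mathscr P$ with
$$
\sqrt n\,(\sqrt{p_{n,z}}-\sqrt p)\to\tfrac12\sum_iz_ig_i\sqrt p,\qquad\sqrt n\,\bigl(\psi(P_{n,z})-\psi(P)\bigr)\to\sum_i\sqrt{\lambda_i}\,z_ib_i .
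$$
Let $\kappa_n$ be the law of $P_{n,z}$ for $z\sim\nu'$. Let $\Lambda_{n,z}$ be the likelihood ratio of $P_{n,z}^n$ to $P^n$, and put $m_n=\int\Lambda_{n,z}\,d\nu'$. Local asymptotic normality, efficiency and lemma C.1(a) give the joint convergence in law under $P^n$
$$
\bigl(\Lambda_{n,z},\,f(P_{n,z},X^n)\bigr)_z\rightsquigarrow\bigl(L_z,\,\mathsf e(Y_z)-N_P\mathsf e\bigr)_z .
$$
They also give $\delta_K(Q_n)\to\delta_K$ in probability.

Since $P^nm_n\le1=\mathbb Pm_{\nu'}$, Fatou's lemma shows that $P^nm_n\to1$. So $(m_n)$ is uniformly integrable, and the mass of the $P^n$-singular part of $P_n^{\kappa_n}$ tends to zero. For $K\le M$ we have $\delta_K\ge\delta_M$, and therefore
$$
\limsup_nP_n^{\kappa_n}(\rho_K^{\kappa_n})^2\le2\limsup_nP^n\bigl(m_n\rho_K^{\kappa_n}\bigr)\le2\,\mathbb PV_{\nu'} .
$$
The terms with $K>M$ contribute at most $4e^{-M^2}\le4c_Me^{-M/2}$ to $F(\kappa_n)$. By (8),
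$$
\limsup_nF(\kappa_n)\le10\,c_Me^{-M/2}.
$$

Now combine (1), (8) and inequality (2) with $t=c_M/2$. For every fixed $K$,
$$
\limsup_nP^n(\rho_K^{\Pi_n})^2\le\frac4M+80\,e^{K^2-M/2}.
$$
The priors $\Pi_n$ depend neither on $P$ nor on $M$. Letting $M\to\infty$ proves (7). $\square$

*Proof that (ii) implies (i), and of corollary 3.3.* Assume a Bernstein–von Mises limit at $P$. In (3), substitute $y=\psi(P)+n^{-1/2}(\mathbb G_n^P\varphi_P+h)$. Weak convergence is uniform over uniformly bounded, uniformly Lipschitz functions. So (3) converges in probability, uniformly in $h\in E$, to
$$
\int e^{-\|x-h\|^2/2}\,dN_P(x)=\det(I+\Sigma_P)^{-1/2}\exp\bigl(-\tfrac12\langle h,(I+\Sigma_P)^{-1}h\rangle\bigr).
$$
This function has a well-separated maximum at $h=0$. Hence $\hat\psi_n$ is efficient at $P$. As $\hat\psi_n$ does not depend on $P$, (ii) implies (i).

It follows that both the posterior law of $\sqrt n(\psi-\hat\psi_n)$ and the sampling law of $\sqrt n(\hat\psi_n-\psi(P))$ converge to $N_P$. If $\Sigma_P\ne0$, the distribution function of the norm under $N_P$ is continuous, and strictly increasing where it is positive. The claims about $r_n$ and coverage follow. $\square$

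### C.4 Proof of theorem 4.2

Let $\zeta_1,\zeta_2,\dots$ be independent, with density proportional to $\exp(-1/(1-|y|^2))$ on the open unit ball of $\mathbb R^d$. Let $q$ be the density of $\sum_{l\ge1}2^{-l}\zeta_l$, and let $q_M(z)=M^{-d}q(z/M)$.

The density $q$ is smooth, symmetric, supported in the closed unit ball and positive at $0$. Its score is a conditional expectation of the score of $\zeta_1/2$. By Jensen's inequality, $|\nabla\log q|$ therefore has finite moments of all orders under $q$.

The second part of the next lemma is Stein's integration by parts; compare Ley, Reinert and Swan (2017). It does not require $\Sigma$ to be invertible.

**Lemma C.2.** *Let $G\in\mathbb R^d$, let $\Sigma$ be positive semidefinite, and put $L(z)=\exp(z\cdot G-\frac12z^T\Sigma z)$. For $M\ge1$,*
$$
\int Lq_M\,dz\ge cM^{-d}e^{-\|\Sigma\|/2}, \tag{9}
$$
$$
\Bigl\|\int\bigl(\mathsf e(\Sigma z-G)-N(0,\Sigma)\mathsf e\bigr)Lq_M\,dz\Bigr\|\le\sqrt d\int L\,|\nabla q_M|\,dz . \tag{10}
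$$

*Proof.* The unit ball has $q_M$-mass at least $cM^{-d}$. Restrict the integral to this ball, and use symmetry together with $\cosh(z\cdot G)\ge1$. This gives (9).

For (10), put $W=\Sigma z-G$ and $\chi(t)=\int e^{it\cdot W}Lq_M\,dz$. Since $\nabla L=-WL$, integration by parts gives
$$
\nabla\chi(t)=-\Sigma t\,\chi(t)+i\int e^{it\cdot W}L\,\nabla q_M\,dz .
$$
Integrating the derivative of $s\mapsto e^{s^2t^T\Sigma t/2}\chi(st)$ over $[0,1]$ yields
$$
\bigl|\chi(t)-e^{-t^T\Sigma t/2}\chi(0)\bigr|\le|t|\int L\,|\nabla q_M|\,dz .
$$
Take the norm in $L^2(N(0,I_d))$. $\square$

**Step 1: the prior.** If no confidence sets are given, take $C_n=\mathscr P$. Apply theorem 2.1 with the sample size $n$ as index, with $\epsilon=1$ and
$$
f_n(P',X^n)=\Bigl(\mathsf e\bigl(\sqrt n(\psi(P')-T_n^*)\bigr)-Q_n\mathsf e,\ 1\{P'\notin C_n\}\Bigr),
$$
$$
\delta_n=(\log n)^{-1/2},\qquad w_n=n^a,\qquad a=2d+47 .
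$$
Call the resulting prior $\Pi$, and note that $\|f_n\|\le3$.

Fix $P$ and its chart. We shall show that $P^n\ll P_n^\Pi$ for all $n$, and that
$$
P^n(\rho_n^\Pi)^2=O(n^{-2}). \tag{11}
$$
Then $\int f_n\,d\Pi(\cdot|X^n)\to0$ almost surely. By lemma C.1(b) and the Borel–Cantelli lemma, $R_n^*(P)\to0$ and $Q_n\to N_P$ almost surely as well. Both assertions of the theorem follow.

**Step 2: local priors.** For an integer $j$, set
$$
u_j=0,\qquad u_l=u_{l-1}+2^{-l}v(u_{l-1})\zeta_l\quad(l>j).
$$
Since $v$ is bounded, for all $j$ beyond some $j_0$ the walk stays in $U$ and converges to a point $u'\in U$. The limit is a continuous function of $(\zeta_l)$. By (5) with $h=0$, the map $u\mapsto P_u$ is Hellinger continuous. So the law $\kappa_j$ of $P_{u'}$ is a prior on $\mathscr P$.

Let $k\ge j$ and condition on $u_k=u$. Write $\mathbb E$ for expectation over $(\zeta_l)_{l>k}$, and put
$$
r=2^{-k},\qquad H=\sum_{l>k}2^{-l}\zeta_l,\qquad z=\sqrt nH,\qquad M=\sqrt n\,r .
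$$
Then $z$ has density $q_M$. Because $v$ is bounded and Lipschitz,
$$
|H|\le r,\qquad\|u'-u\|\le Cr,\qquad\|u'-u-v(u)H\|\le Cr^2. \tag{12}
$$

**Step 3: two expansions.** Assume that $r\le2n^{-3/8}$. All bounds in this step are uniform in $j$, $k$, $u$ and $(\zeta_l)$. Put $G=\mathbb G_n^u\varphi_u$ and
$$
\Lambda=\frac{dP_{u'}^n}{dP_u^n},\qquad L=e^{z\cdot G-z^T\Sigma_uz/2},\qquad\Delta=\Bigl(|\Lambda-L|-\frac\Lambda{\log n}\Bigr)_+ .
$$
We first claim that
$$
P_u^n\Delta\ \text{ is negligible.} \tag{13}
$$

Write $\ell=\log(p_{u'}/p_u)=H\cdot\varphi_u+\eta$. By (4), (5) and (12), $\|\ell\|_u\le Cr$ and $\|\eta\|_u\le Cr^2$. Expanding the identity $P_ue^\ell=1$ gives $P_u\ell=-\frac12H^T\Sigma_uH+O(r^3)$. Hence
$$
\log\Lambda-\log L=\sum_{i\le n}\bigl(\eta(X_i)-P_u\eta\bigr)+O(n^{-1/8}).
$$
By Bernstein's inequality, the event $A$ that the sum exceeds $n^{-1/10}$ in absolute value has $P_u^n$-probability at most $2\exp(-cn^{3/10})$. For large $n$, $\Delta\le(\Lambda+L)1_A$.

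Both $P_ue^{2\ell}$ and $P_ue^{2H\cdot\varphi_u}$ are at most $1+Cr^2$. So $P_u^n\Lambda^2$ and $P_u^nL^2$ are at most $\exp(Cn^{1/4})$. The Cauchy–Schwarz inequality proves (13). We also record that, for large $n$,
$$
L\le2\Lambda+\Delta,\qquad P_u^nL\le3. \tag{14}
$$

Next, let $f=f_n(P_{u'},X^n)$ and $\tilde f=(\mathsf e(\Sigma_uz-G)-N_u\mathsf e,\,0)$. We claim that, for a suitable $C$, the event $A'=\{\|f-\tilde f\|>C/\log n\}$ satisfies
$$
P_{u'}^n(A')\ \text{ is negligible.} \tag{15}
$$
Indeed,
$$
\sqrt n\bigl(\psi(P_{u'})-T_n^*\bigr)-(\Sigma_uz-G)=-R_n^*(P_{u'})-\mathbb G_n^{u'}(\varphi_{u'}-\varphi_u)+\sqrt n\,\bigl(P_{u'}\varphi_u-\Sigma_uH\bigr).
$$
Lemma C.1(b) controls the first term on the right. Condition (4) and Bernstein's inequality control the second. The third is $O(\sqrt n\,r^2)=O(n^{-1/4})$, because
$$
P_{u'}\varphi_u=P_u\bigl((e^\ell-1)\varphi_u\bigr)=\Sigma_uH+O(r^2).
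$$
Similarly, (4) and $\|\ell\|_u\le Cr$ give $\|\Sigma_{u'}-\Sigma_u\|=O(r)$, so $D(N_{u'},N_u)=O(r)$. Lemma C.1(b) controls $D(Q_n,N_{u'})$. The hypothesis on $C_n$ controls the last coordinate of $f$. This proves (15).

**Step 4: the Bayesian limit.** Let $n\ge2^{5j/2}$ and take $k=\lfloor\frac25\log_2n\rfloor\ge j$. Then step 3 applies, and $M\ge n^{1/10}$. Put $m=\mathbb E\Lambda$ and $S=|\nabla\log q_M(z)|$. By (10) and (14),
$$
\begin{aligned}
\|\mathbb E(f\Lambda)\|&\le\mathbb E\bigl(\|f-\tilde f\|\Lambda\bigr)+2\,\mathbb E|\Lambda-L|+\sqrt d\,\mathbb E(SL)\\
&\le\frac{Cm}{\log n}+C\,\mathbb E\bigl(1_{A'}\Lambda+\Delta+S\,1\{S>1/\log n\}\,L\bigr).
\end{aligned}
$$
For large $n$, the first term is at most $\delta_nm$. The second has negligible $P_u^n$-integral. This follows from (13), (14), (15) and the bounds $\mathbb ES^b\le C_bM^{-b}$, valid for every $b\geq 1$. Hence
$$
P_u^n\bigl(\|\mathbb E(f\Lambda)\|-\delta_nm\bigr)_+
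$$
is negligible, uniformly in $u$.

In the notation of section C.1, this quantity equals $\int V_n^\kappa\,d\mu^n$, where $\kappa$ is the conditional law of $P_{u'}$ given $u_k=u$. The prior $\kappa_j$ is the mixture of these conditional laws. By the triangle inequality, the same bound holds for $\int V_n^{\kappa_j}d\mu^n$.

Therefore $P_n^{\kappa_j}(\rho_n^{\kappa_j})^2\le3\int V_n^{\kappa_j}d\mu^n$ is bounded, for all $n\ge2^{5j/2}$, by one negligible sequence that does not depend on $j$. For smaller $n$ it is at most $9$. Summing with the weights $n^a$ gives
$$
F(\kappa_j)\le C\,2^{5j(a+1)/2}\qquad(j\ge j_0). \tag{16}
$$
In particular, $F(\kappa_j)$ is finite. Since the $P_u$ are mutually absolutely continuous, $P^n\ll P_n^{\kappa_j}\ll P_n^\Pi$ for all $n$.

**Step 5: remote contiguity.** For large $n$, take $j=\lfloor\frac38\log_2n\rfloor$. By (1) and (16),
$$
P_n^{\kappa_j}(\rho_n^\Pi)^2\le n^{-a}\bigl(4F(\kappa_j)+1\bigr)\le Cn^{(15-a)/16}. \tag{17}
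$$
Apply step 3 with $k=j$ and $u=0$. Now $1\le M\le2n^{1/8}$, and $m=\mathbb E\Lambda$ is the density of $P_n^{\kappa_j}$ with respect to $P^n$. By (9) and (14),
$$
2m+\mathbb E\Delta\ge\mathbb EL\ge cn^{-d/8}.
$$
By (13) and Markov's inequality, $P^n(m\le cn^{-d/8}/4)$ is negligible. Inequalities (2) and (17) now give
$$
P^n(\rho_n^\Pi)^2\le9\,P^n\bigl(m\le cn^{-d/8}/4\bigr)+Cn^{d/8+(15-a)/16}=O(n^{-2}),
$$
because $a=2d+47$. This is (11). $\square$

## References

- Bickel, P. J. and Kleijn, B. J. K. (2012). The semiparametric Bernstein–von Mises theorem. *Ann. Statist.* 40.
- Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.
- Breunig, C., Liu, R. and Yu, Z. (2025). Double robust Bayesian inference on average treatment effects. *Econometrica* 93.
- Castillo, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* 152.
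- Castillo, I. and Nickl, R. (2013). Nonparametric Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.* 41.
- Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43.
- Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* 21.
- Duanmu, H., Roy, D. M. and Smith, A. (2023). Existence of matching priors on compact spaces. *Biometrika* 110.
- Ekeland, I. (1974). On the variational principle. *J. Math. Anal. Appl.* 47.
- Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.* 27.
- Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* 15.
- Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* 49. Preprint arXiv:1611.08444.
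- Ley, C., Reinert, G. and Swan, Y. (2017). Distances between nested densities and a measure of the impact of the prior in Bayesian statistics. *Ann. Appl. Probab.* 27.
- Li, J. Q. (1999). *Estimation of Mixture Models.* PhD thesis, Yale University.
- Müller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.* 111.
- Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* 22.
- Ray, K. and van der Vaart, A. W. (2020). Semiparametric Bayesian causal inference. *Ann. Statist.* 48.
- Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.
- Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* 29.
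- Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.* 40.
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- van der Laan, M. and Gruber, S. (2016). One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *Int. J. Biostat.* 12.
- van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
- Wald, A. (1950). *Statistical Decision Functions.* Wiley.
- Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. *J. R. Stat. Soc. B* 87.
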